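# A Chow Theorem with a Converse for Analytic Systems with Unwedged Contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a driftless analytic system whose equations change when transversal unilateral contacts are made or broken, as in kinematic models of manipulation and legged locomotion. We give a rank condition that is necessary and sufficient for local controllability at every *unwedged* configuration, meaning one where each mode can back away from all the contacts it does not maintain. The same construction determines which unwedged motions in contact reduce to feasible paths. Under constant rank assumptions it also gives their cost: following within distance $\varepsilon$ a contact path that no single mode can follow takes $\Theta(\varepsilon^{-r})$ mode changes, where $r$ is the nesting depth of the brackets needed. For polynomial data the rank condition is decidable. So is planning, if no contact is grazing and the condition holds on the leaves obtained by freezing given placement variables. Some hypothesis on the contacts is unavoidable. With grazing contacts, controllability in a stratum is undecidable, both for polynomial systems with one contact and for systems with constant vector fields.

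## I. Introduction

For a driftless robot that touches nothing, the link between controllability and planning is classical. By the theorems of Chow [1] and Nagano [2], an analytic system is locally controllable exactly when the Lie algebra of its vector fields has full rank. When this holds everywhere, planning in an open free space is a question of connectivity [3]. Here we seek the corresponding theory for robots that make and break contacts.

Planning among movable objects was introduced in [4]. The case of one object with continuous grasps was solved in [5] through a *reduction property*: any motion in contact can be replaced by finitely many transit and transfer paths. Decision procedures for other classes appear in [6] and [7], and [7] also shows that planning with arbitrary semi-algebraic constraints is undecidable. Vendittelli, Laumond and Mishra [8] propose a scheme for all systems with a stratified configuration space, whatever their dynamics. Its first step is to verify stratified controllability. They also ask under which conditions the reduction property holds.

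The test they use is due to Goodwine and Burdick [9]. It adds up the Lie algebras of the separate modes and is only meant as a sufficient condition. Brackets between different modes are used in [10], assuming that the motions which open a contact are decoupled from the others. Sufficient conditions for hybrid mechanical systems are given in [11]. To our knowledge, neither a converse nor a way of deciding stratified controllability was available.

We add one operation to the Lie bracket, which carries vector fields from a stratum to the next smaller one. This leads to four results.

1. For analytic systems, the resulting rank condition characterizes local controllability at unwedged configurations, with no decoupling or constant rank assumption. When it fails, we identify the locally reachable part of the stratum (Theorem 1).
2. Under constant rank assumptions, we determine the order of the number of regrasps or steps needed to follow a contact path closely (Theorem 2).
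3. For polynomial systems the condition can be checked by an algorithm. Planning is decidable when contacts are non-grazing and the condition holds on the leaves of given placement variables, however nonholonomic the modes may be (Theorem 3).
4. If grazing contacts are allowed, no algorithm can carry out the first step of the scheme of [8] (Theorem 4).

Section II sets up the model. Section III proves the rank theorem and Section IV counts mode changes. Section V gives the algorithms, Section VI shows their limits, and Section VII concludes.

## II. Problem formulation

### A. Configuration space

Let $\Omega\subseteq\mathbb R^d$ be an open set, which accounts for the obstacles that must not be touched. The permitted contacts are described by analytic *gaps* $\Phi_1,\dots,\Phi_k$ on $\Omega$. Put
$$I(q)=\{i:\Phi_i(q)=0\},\qquad S_J=\{q\in\Omega:\Phi_j(q)=0\text{ for all }j\in J\}.$$
We assume throughout that the differentials $d\Phi_i(q)$, $i\in I(q)$, are linearly independent. Each stratum $S_J$ is then a manifold.

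A family of subsets of $\{1,\dots,k\}$, closed under taking supersets, is given. Its members are the *modes*. For a manipulator every subset may be a mode, while for a walker the modes are the sets with enough supporting feet. A gap that belongs to every mode is a permanent equality constraint, which allows rotations to be represented.

The free space and its faces are
$$F=\{q\in\Omega:\ \Phi_i(q)\ge0\text{ for all }i,\ I(q)\text{ is a mode}\},$$
$$F_J=F\cap S_J,\qquad F_J^\circ=\{q\in F:I(q)=J\}.$$

### B. Admissible paths

Each mode $J$ has a finite, possibly empty, list of analytic *input fields* $g_a^J$ on $\Omega$, tangent to $S_J$. A *piece* in mode $J$ is a solution of
$$\dot q=\sum_a u_a(t)\,g^J_a(q)$$
that stays in $F_J$, where $u$ is any bounded measurable input. An *admissible path* is a finite concatenation of pieces. It can be run backward and at any speed. The transit and transfer paths of [8] are examples of pieces.

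### C. Grazing and wedged configurations

Let $x\in F$ and $I=I(x)$.

- The configuration $x$ is *non-grazing* if, for every mode $J\subsetneq I$ and every $i\in I\setminus J$, some input field satisfies $g_a^J\Phi_i(x)\ne0$.
- It is *unwedged* if every mode $J\subsetneq I$ has a *release field*: a constant linear combination $X_J$ of its input fields with $X_J\Phi_i(x)>0$ for all $i\in I\setminus J$.

Both conditions are open in $F$, and the second implies the first. By Gordan's alternative, $x$ is wedged exactly when, for some mode $J$, a nonzero nonnegative combination of the normals $d\Phi_i(x)$, $i\in I\setminus J$, annihilates all its velocities. A robot that can raise each of its unused feet or fingers independently is unwedged.

### D. The problems

A continuous path in $F_I^\circ$ is *reducible* if the endpoints of each of its subpaths can be joined by an admissible path in every neighborhood of that subpath.

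*Reduction Problem.* Determine the reducible paths, and the number of pieces needed to follow them.

*Planning Problem.* Given two configurations in $F$, decide whether an admissible path joins them.

## III. Controllability of the stratified system

### A. Controllability definitions

Let $R^V(x)$ be the set of points reached from $x$ by admissible paths inside $V$. The system is *locally controllable* at $x$ if, for every neighborhood $V$ of $x$, the set $R^V(x)$ contains a neighborhood of $x$ in $F$. It is *controllable in the stratum* at $x$ if every such set contains a neighborhood of $x$ in $S_{I(x)}$. The paths may leave the stratum.

We use two classical results.

*Orbit theorem* [12]. The orbits of any family of smooth vector fields on a manifold are immersed submanifolds, to which the fields are tangent.

Here an orbit is a class of points joined by finitely many integral arcs, run in either direction. Brackets of the fields, and combinations with smooth coefficients, are also tangent to the orbits. Moreover:

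**(O)** If a smooth field is tangent to all the orbits, each of its integral curves lies in one orbit.

Indeed, by uniqueness of solutions, the set of times spent in any given orbit is open.

*Nagano's theorem* [2]. A Lie algebra $\mathcal L$ of analytic vector fields partitions its manifold into connected immersed analytic submanifolds, called leaves, whose tangent space at each point $q$ is $\mathcal L(q)$.

### B. Brackets across strata

Define the *contact product* of two vector fields by
$$X\wedge_iY=(X\Phi_i)\,Y-(Y\Phi_i)\,X .$$
It is bilinear over functions and annihilates $\Phi_i$.

Write $\langle\cdot\rangle$ for the span with analytic coefficients. Let $\Delta_J$ be the span of the input fields of mode $J$ and their iterated brackets. By induction on $|J|$ and $r$, set
$$\mathcal L_J^1=\big\langle\Delta_J,\ \ \mathcal L^1_{J\setminus i}\wedge_i\mathcal L^1_{J\setminus i}\big\rangle,$$
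$$\mathcal L_J^{r+1}=\big\langle\mathcal L^r_J,\ \ [\mathcal L_J^r,\mathcal L_J^r],\ \ \mathcal L^{r+1}_{J\setminus i}\wedge_i\mathcal L^{r+1}_{J\setminus i}\big\rangle,$$
where $i$ ranges over the elements of $J$ for which $J\setminus i$ is a mode. We call $r$ the *depth*.

The union $\mathcal L_J=\bigcup_r\mathcal L_J^r$ is the smallest module closed under brackets that contains the input fields of $J$ and the contact products of the modules $\mathcal L_{J\setminus i}$. By induction, all its fields are tangent to $S_J$. The *rank condition* at $x$ is
$$\mathcal L_I(x)=T_xS_I,\qquad I=I(x).\tag{1}$$

### C. Retraction on the contact stratum

Fix an unwedged $x$ and put $I=I(x)$. All maps in this subsection are defined near $x$.

For a mode $J\subsetneq I$ and $i\in I\setminus J$, let $\pi_{J,i}:S_J\to S_{J\cup i}$ be the projection along the integral curves of $X_J$. It is an analytic submersion. For an ordering $\sigma$ of $I\setminus J$, let $\rho_\sigma:S_J\to S_I$ be the composition of these projections that closes the gaps in the order $\sigma$. When $J=I$ it is the identity.

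**Lemma 1.** *There is a continuous map $\rho:F\to S_I$, defined near $x$ and equal to the identity on $S_I$, with the following property. For every mode $J\subseteq I$ and every $q\in F_J$, we have $\rho(q)=\rho_\sigma(q)$ for some ordering $\sigma$ of $I\setminus J$.*

*Proof.* From $q\in F_J$, follow $-X_J$ until some gap in $I\setminus J$ is zero, and call the endpoint $\pi_J(q)$. All these gaps decrease at a positive rate. The time taken is therefore the minimum of finitely many analytic functions of $q$, and $\pi_J$ is continuous. Also, $\pi_J(q)=\pi_{J,i}(q)\in F_{J\cup i}$ for some $i$, and $\pi_J$ is the identity on every smaller face.

Define $\rho=\rho\circ\pi_J$ on $F_J$ by descending induction on $|J|$. The definitions agree on the intersections of the closed sets $F_J$, so $\rho$ is continuous. The stated property follows by the same induction. ∎

**Lemma 2.** *Let $J\subsetneq I$ be a mode, $i\in I\setminus J$, $X=X_J$ and $c=X\Phi_i>0$. For $Y\in\mathcal L_J^\ell$ put*
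$$Y_0=X\wedge_iY,\qquad Y_{\nu+1}=X\wedge_i[X,Y_\nu].$$
*Then $Y_\nu\in\mathcal L^{\ell+\nu}_{J\cup i}$, and every smooth function $h$ on $S_J$ with $Xh=0$ satisfies*
$$(cX)^\nu(c\,Yh)=Y_\nu h.\tag{2}$$

*Proof.* By induction, $Y_\nu$ is a contact product of two fields of $\mathcal L_J^{\ell+\nu}$. It thus belongs to both $\mathcal L_J^{\ell+\nu}$ and $\mathcal L^{\ell+\nu}_{J\cup i}$. Since $Xh=0$, we have $Y_0h=c\,Yh$ and $Y_{\nu+1}h=c\,[X,Y_\nu]h=c\,X(Y_\nu h)$. ∎

Thus the Taylor coefficients of $c\,Yh$ along the flow of $cX$ are given by fields of the smaller stratum.

### D. The rank theorem

**Theorem 1.** *Let $x\in F$ and $I=I(x)$. Let $L\subseteq S_I$ be a small embedded neighborhood of $x$ in its leaf of $\mathcal L_I$.*

*(a) If $x$ is non-grazing, then $R^V(x)$ contains a neighborhood of $x$ in $L$ for every neighborhood $V$ of $x$. If (1) also holds, the system is locally controllable at $x$.*

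*(b) If $x$ is unwedged, then $R^V(x)\cap S_I\subseteq L$ for all small $V$.*

*In particular, at an unwedged configuration, local controllability, controllability in the stratum and the rank condition (1) are equivalent.*

*Proof of (a).* Shrink $\Omega$ around $x$ so that the gaps outside $I$ are positive and the derivatives $g_a^J\Phi_i$ that are nonzero at $x$ stay nonzero.

Call a smooth field on $F_J^\circ$ *traceable* if the endpoints of each of its compact integral arcs are joined by an admissible path in every open neighborhood $U$ of the arc. Applying (O) on $U\cap F_J^\circ$ shows that brackets and smooth combinations of traceable fields are traceable.

We prove by induction on $|J|$, for modes $J\subseteq I$, that every field of $\mathcal L_J$ is traceable on $F_J^\circ$. The input fields are traceable, so it suffices to treat a contact product. This is a field $Y\in\mathcal L_K$, with $K=J\setminus i$ and $Y\Phi_i=0$.

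Take an integral arc of $Y$ in $F_J^\circ$, a neighborhood $U$ of it, and a point $p$ on it. Let $X$ be an input field of $K$ with $X\Phi_i\neq0$. Near $p$, use coordinates $(s,t)$ on $S_K$ in which $t=\Phi_i$ and $s\in S_J$ is constant along $X$. Choose a neighborhood $W$ of $p$ in $F_J^\circ$ and $\eta>0$ such that $W\times[0,\eta]$ lies in $U$ and has all gaps outside $J$ positive.

Since $Yt=0$, the field $Y$ is a family of fields $Y^t$ on $W$. For $0<t\le\eta$, the endpoints of an integral arc of $Y^t$ can be joined in $U$: rise to height $t$ along $X$, trace $Y$ in $F_K^\circ$ by induction, and descend. Hence any two points of an orbit of the family $\{Y^t:0<t\le\eta\}$ are joined in $U$.

The tangent space of such an orbit at $s$ contains all the vectors $Y^t(s)$, so it contains their limit $Y^0(s)$. By (O), the part of the given arc near $p$ lies in one orbit. Compactness of the arc completes the induction.

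Now choose fields of $\mathcal L_I$ that form a basis at $x$. Short compositions of their flows cover a neighborhood of $x$ in $L$, which proves the first assertion.

Finally, let $q\in F$ be close to $x$, with $I(q)=J\ne I$. An input field of $J$, or its opposite, decreases some gap of $I\setminus J$ at a rate bounded away from zero. Follow it until a new gap closes. After at most $|I|$ such moves we reach $S_I$, along a path of length $O(|q-x|)$. Under (1), $L$ is open in $S_I$, so $q\in R^V(x)$ when $q$ is close enough to $x$.

*Proof of (b).* For each ordering $\sigma$ of $I\setminus J$, the set $M_\sigma=\rho_\sigma^{-1}(L)$ is an analytic submanifold of $S_J$ near $x$. We claim that all fields of $\mathcal L_J$ are tangent to it. This holds for $J=I$.

For the descending induction, write $M_\sigma=\pi_{J,i}^{-1}(M')$, where $\mathcal L_{J\cup i}$ is tangent to $M'$. Let $h$ be one of the local defining functions of $M'$, extended to be constant along $X_J$. For $Y\in\mathcal L_J$, all the functions $Y_\nu h$ vanish on $M'$. By (2) and analyticity, $Yh$ vanishes on the flow lines through $M'$, that is, on $M_\sigma$. This proves the claim.

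Take $V$ so small that each $M_\sigma\cap V$ is closed in $V$ and $L$ is closed in a neighborhood of $\rho(F\cap V)$. Let $q(t)$ be a piece in mode $J$ inside $V$. If it meets $M_\sigma$, it stays in $M_\sigma$, by uniqueness of solutions.

The set of times at which $\rho(q(t))\in L$ is closed. To see that it is open, let $t_0$ belong to it. For $t$ near $t_0$, Lemma 1 gives an ordering with $\rho(q(t))=\rho_\sigma(q(t))$. Since there are finitely many orderings, continuity forces $\rho_\sigma(q(t_0))=\rho(q(t_0))\in L$. The piece therefore lies in $M_\sigma$, and $\rho(q(t))\in L$.

So every admissible path from $x$ in $V$ stays in $\rho^{-1}(L)$. As $\rho$ is the identity on $S_I$, this proves (b). ∎

**Corollary (reduction property).** *A continuous path of unwedged configurations in $F_I^\circ$ is reducible if and only if it is a continuous path in one leaf of $\mathcal L_I$.*

*Proof.* By (b), a reducible path stays for a short time in the local leaf through each of its points. The converse follows from (a) and compactness. ∎

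### E. Examples

The test of [9], in the form used in [8], requires $\Delta_{J_0}(x)+\dots+\Delta_{J_p}(x)=\mathbb R^d$ along a chain from $\emptyset$ to $I$ that adds one contact at a time. At a non-grazing point, $\mathcal L^1_{J\cup i}(x)$ contains $\mathcal L^1_J(x)\cap T_xS_{J\cup i}$. Induction along the chain shows that the test then implies (1), already at depth one.

*Example 1: the test is not necessary.* A walker with coordinates $(y_1,y_2,\theta,h)$ has the single gap $h$. With its foot raised it has inputs $\partial_h,\partial_\theta$. With its foot down it has the input $g=\cos\theta\,\partial_{y_1}+\sin\theta\,\partial_{y_2}$. The two modes span only three dimensions. However, $\partial_h\wedge_1\partial_\theta=\partial_\theta$, and the fields $\partial_\theta$, $g$, $[\partial_\theta,g]$ give (1).

*Example 2: grazing matters.* Take the gap $z-y_1^2-y_2^2$, the free inputs $\partial_{y_1}$ and $\partial_{y_2}+y_1^2\partial_z$, and no input in contact. The free inputs generate all directions, so both the test and (1) hold at the origin. Yet non-penetration gives $|\dot z|\le|u_2|z$, and the system cannot leave the origin.

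*Example 3: wedging matters.* In $\mathbb R^3$ take the gaps $y_1,y_2$. Give the modes $\emptyset$, $\{1\}$, $\{2\}$ the inputs $\partial_{y_1}\pm\partial_{y_2}$, $\partial_{y_2}$, $\partial_{y_1}+\partial_z$ respectively, and give $\{1,2\}$ none. For either sign these fields span $\mathbb R^3$ and $\mathcal L_{\{1,2\}}=0$. With the plus sign the origin is unwedged, so the system is not controllable there. With the minus sign it is wedged, and the paths
$$(0,0,0)\to(0,t,0)\to(t,0,0)\to(0,0,-t)$$
and their translated reversals give controllability in the stratum.

## IV. Counting the mode changes

For smooth systems, the number of maneuvers needed to follow a path is estimated through the length of Lie brackets [3], [13]. These estimates are sharp when closeness is measured in the sub-Riemannian metric. Clearance from obstacles is Euclidean, however, and we show that it is governed by depth. For instance, if $Z_1,\dots,Z_4$ have depth one, then $[[Z_1,Z_2],[Z_3,Z_4]]$ has length four but depth at most three.

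Let $\gamma:[0,1]\to F_I^\circ$ be an injective integral arc of a field $Y$ that is a smooth combination of fields of $\mathcal L_I^r$. Let $N(\varepsilon)$ be the least number of pieces of an admissible path that starts at $\gamma(0)$, stays within $\varepsilon$ of the arc, and ends within $\varepsilon$ of $\gamma(1)$.

**Theorem 2.** *Assume that all points of $\gamma$ are non-grazing. Then $N(\varepsilon)=O(\varepsilon^{-r})$. Assume also that some interior point $x$ of $\gamma$ is unwedged and satisfies the following conditions:*

- *near $x$, each $\Delta_J$ with $J\subseteq I$ has constant rank on $S_J$, and each $\mathcal L_I^\ell$ with $\ell<r$ has constant rank on $S_I$;*
- *$Y(x)\notin\Delta_J(x)$ for every mode $J\subseteq I$, and $Y(x)\notin\mathcal L_I^{r-1}(x)$ if $r\ge2$.*

*Then $N(\varepsilon)=\Theta(\varepsilon^{-r})$ as $\varepsilon\to0$.*

### A. Upper bound

We iterate the classical commutator loop. Work in coordinates on $S_J$ near a point of $\gamma$. Error terms below are bounded in every $C^m$ norm, on a neighborhood independent of $\varepsilon$.

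An *$\ell$-maneuver* for a field $Z$ on $S_J$ is a family of smooth maps
$$A_\varepsilon=\mathrm{id}+\varepsilon Z+O(\varepsilon^2)$$
with the following property, for some constant $C$. Every nearby $q$ whose gaps in $I\setminus J$ are at least $C\varepsilon$ is joined to $A_\varepsilon(q)$ by an admissible path that has at most $C\varepsilon^{1-\ell}$ pieces and stays within $C\varepsilon$ of $q$. An $\ell$-maneuver is also an $(\ell+1)$-maneuver.

We claim that $\psi Z$ has an $\ell$-maneuver for every $Z\in\mathcal L_J^\ell$ and every smooth function $\psi$. We follow the recursive definition of $\mathcal L_J^\ell$, enlarging $C$ and shrinking the neighborhood finitely many times.

*One mode.* If $Z\in\Delta_J$, take the flow of $\psi Z$ for time $\varepsilon$. By (O), applied to the input fields in a ball of radius $O(\varepsilon)$ in $F_J^\circ$, a single piece realizes it.

*Sums.* Compose the maneuvers.

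*Brackets.* Let $A_\varepsilon,B_\varepsilon$ be $\ell$-maneuvers for $Z,Z'$. Their inverses are realized by reversed paths. Taylor's formula gives
$$H=B_\varepsilon^{-1}A_\varepsilon^{-1}B_\varepsilon A_\varepsilon=\mathrm{id}+\varepsilon^2w_\varepsilon,\qquad w_\varepsilon=[Z,Z']+O(\varepsilon).$$
For $p\le1/\varepsilon$ we have $H^p=\mathrm{id}+\varepsilon^2\sum_{j<p}w_\varepsilon\circ H^j$. The discrete Gronwall inequality, applied to successive derivatives, gives $H^p=\mathrm{id}+O(\varepsilon)$. Substituting this back yields
$$H^{\lfloor1/\varepsilon\rfloor}=\mathrm{id}+\varepsilon[Z,Z']+O(\varepsilon^2).$$
All iterates stay within $O(\varepsilon)$ of the starting point, so this is an $(\ell+1)$-maneuver. The factor $\psi$ is handled by $\psi[Z,Z']=[\psi Z,Z']+(Z'\psi)Z$.

*Contact products.* Let $Z\in\mathcal L_K^\ell$, with $K=J\setminus i$ and $Z\Phi_i=0$. Extend $\psi$ to $S_K$ and let $A_\varepsilon$ be an $\ell$-maneuver for $\psi Z$ there. In the coordinates $(s,t)$ of the proof of Theorem 1(a), rise from $(s,0)$ to $(s,C\varepsilon)$, apply $A_\varepsilon$, and descend. This is admissible when the other gaps exceed a suitable multiple of $\varepsilon$. It adds two pieces and sends $s$ to $s+\varepsilon(\psi Z)(s,0)+O(\varepsilon^2)$.

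This proves the claim. For $J=I$ there is no condition on the gaps. Cover $\gamma$ by finitely many neighborhoods carrying $r$-maneuvers for $Y$, and apply $\lfloor1/\varepsilon\rfloor$ maneuvers in succession. This is a first-order integration scheme for $Y$, so it tracks $\gamma$ within $O(\varepsilon)$. It uses $O(\varepsilon^{-r})$ pieces. Rescaling $\varepsilon$ by a constant proves the upper bound.

### B. Lower bound

We construct a function that measures progress along $\gamma$ and that a single piece can hardly change. Work near $x$, and let $\delta(q)$ be the distance from $q$ to $\gamma$.

*Step 1: the stratum $S_I$.* For $1\le\ell<r$, let $D^\ell$ be the constant rank distribution defined by $\mathcal L_I^\ell$, and put $D^0=0$. Let $M\subseteq S_I$ be a submanifold containing $\gamma$ near $x$. Call a smooth function $\varphi$ on $M$ *flat* if
$$Z\varphi=O(\delta^{r-\ell})\quad\text{on }M$$
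for every $\ell<r$ and every local section $Z$ of $D^\ell$ that is tangent to $M$.

Since $Y(x)\notin D^{r-1}(x)$, we can choose $M$ with $T_xM$ complementary to $D^{r-1}(x)$ in $T_xS_I$. Choose $\varphi$ on $M$ with $Y\varphi(x)\ne0$. It is flat, because the sections in question vanish on $M$.

Take a frame of $D^{r-1}$ whose fields have levels, such that those of level at most $j$ form a frame of $D^j$. Use these fields one at a time, in order of decreasing level. If the next field $T$ has level $j$, let $M'$ be the manifold swept from $M$ by its flow. Let $t$ be the flow time, extended to a smooth function on $S_I$. Extend $\varphi$ to $M'$ by $T\varphi=0$. We check that it is still flat.

Let $Z$ be a section of $D^\ell$ tangent to $M'$. The tangent spaces of $M'$ meet $D^{j-1}$ trivially near $x$, so $Z$ vanishes on $M'$ if $\ell<j$.

If $\ell\ge j$, put $Z_0=Z-(Zt)T$ and $Z_{\nu+1}=[T,Z_\nu]$. These fields are tangent to $M'$ and annihilate $t$ there, so they are tangent to $M$. Each $Z_\nu$ with $\ell+\nu<r$ is a section of $D^{\ell+\nu}$. Also $T^\nu(Z\varphi)=Z_\nu\varphi$. At the point $q$ reached from $s\in M$ in time $t$, Taylor's formula gives
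$$Z\varphi(q)=\sum_{\nu<r-\ell}\frac{t^\nu}{\nu!}\,Z_\nu\varphi(s)+O(|t|^{r-\ell})=O\big(\delta(q)^{r-\ell}\big).\tag{3}$$
Here we used $|t|+\delta(s)=O(\delta(q))$, which holds because $M$ contains $\gamma$. When the frame is exhausted, $\varphi$ is flat on $S_I$.

*Step 2: the other strata.* For an ordering $\sigma$ of $I\setminus J$, put $\varphi_\sigma=\varphi\circ\rho_\sigma$. Then
$$Z\varphi_\sigma=O(\delta^{r-\ell})\quad\text{on }S_J,\qquad Z\in\mathcal L_J^\ell,\ \ \ell\le r.\tag{4}$$
This follows by descending induction on $|J|$. If $i$ is the first element of $\sigma$, expand $c\,Z\varphi_\sigma$ along the flow of $cX_J$ from $S_{J\cup i}$. By Lemma 2 and the induction hypothesis, its $\nu$-th Taylor coefficient is $O(\delta^{r-\ell-\nu})$ for $\nu<r-\ell$. The estimate (3) then applies.

*Step 3: one piece.* Fix a small neighborhood $V$ of $x$. Consider a piece in mode $J$ that lies in $V$ and within $\varepsilon$ of $\gamma$. It lies in one plaque of a Frobenius chart for $\Delta_J$. Since $Y(x)\notin\Delta_J(x)$, any two of its points are $O(\varepsilon)$ apart. The segment joining them in the plaque stays within $O(\varepsilon)$ of $\gamma$. Integrating (4) with $\ell=1$ along this segment shows that each $\varphi_\sigma$ varies by $O(\varepsilon^r)$ on the piece.

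By Lemma 1, the range of $\varphi\circ\rho$ on the piece is an interval covered by the ranges of at most $|I|!$ functions $\varphi_\sigma$. Its length is therefore $O(\varepsilon^r)$.

The nearest-point projection onto $\gamma$ is continuous on a thin tube. Any path counted by $N(\varepsilon)$ thus has a subpath in $V$ that runs along a fixed short arc of $\gamma$ around $x$. Since $Y\varphi(x)\neq0$, the function $\varphi\circ\rho$ changes on that subpath by an amount bounded away from zero. This takes $\Omega(\varepsilon^{-r})$ pieces. ∎

### C. Example

The walker of Example 1 needs $\Theta(\varepsilon^{-2})$ steps to move sideways within an $\varepsilon$-tube in configuration space. If its contact input is replaced by $\sum_{j=1}^r\theta^{j-1}\partial_{y_j}$, with $r\ge2$, then motion along $\partial_{y_r}$ needs $\Theta(\varepsilon^{-r})$ steps.

## V. Building the decision procedure

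Call the system *polynomial* if its gaps and input fields are polynomials with rational coefficients and $\Omega$ is semi-algebraic over $\mathbb Q$.

A manipulation system is not locally controllable where some object is untouched. As in [8], we therefore ask for controllability only on leaves. Let rational polynomials $f_1,\dots,f_n$ be given, the *placement variables*. For each mode $J$, let a set $A_J\subseteq\{1,\dots,n\}$ of *frozen* indices be given, with $A_J\supseteq A_{J'}$ whenever $J\subseteq J'$. The system is *controllable on the leaves* if:

- the input fields of $J$ annihilate $f_a$ on $S_J$ for all $a\in A_J$;
- every $x\in F$ is non-grazing;
- at every $x\in F$, with $I=I(x)$, the differentials $d\Phi_i$ ($i\in I$) and $df_a$ ($a\in A_I$) are independent, and their common kernel is $\mathcal L_I(x)$.

In manipulation, the frozen variables are the coordinates of the untouched objects. In locomotion, they are the positions of the feet that cannot be lifted.

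**Theorem 3.** *Consider polynomial systems.*

*(a) The unwedged configurations, and those among them at which the system is locally controllable, form semi-algebraic sets that can be computed.*

*(b) Given the $f_a$ and $A_J$, one can decide whether the system is controllable on the leaves. If it is, the relation "joined by an admissible path" is semi-algebraic and can be computed. In particular, the Planning Problem is decidable for endpoints with algebraic coordinates.*

We use quantifier elimination over the reals and the following consequence of Hardt's triviality theorem [14]. For a polynomial map on a semi-algebraic set, the relation "in the same connected component of a fiber" is semi-algebraic and computable. Effectiveness holds because a trivialization exists over the real algebraic numbers and can be verified by quantifier elimination, so it can be found by search.

*Proof of (a).* We compute finitely many polynomial generators of $\mathcal L_J$, by induction on $|J|$. Start from the input fields and the contact products of the generators of the modules $\mathcal L_{J\setminus i}$. By bilinearity, these span all contact products.

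Whenever a bracket of two listed fields lies outside the $\mathbb Q[q]$-module spanned by the list, add it. Membership is tested with Gröbner bases, and the process stops because $\mathbb Q[q]^d$ is Noetherian. By the Leibniz rule, the final list spans a module closed under brackets, so it generates $\mathcal L_J$. Being unwedged and condition (1) are now first-order conditions. Theorem 1 finishes the proof.

*Proof of (b).* With these generators, the hypothesis is a first-order sentence. Assume that it holds. Write $A(x)=A_{I(x)}$ and $f_B=(f_a)_{a\in B}$, and put
$$F^B=\{x\in F:A(x)\supseteq B\}.$$
This set is open in $F$. Write $x\sim_By$ if an admissible path joins $x$ to $y$ in $F^B$. The map $f_B$ is constant along such a path. Our goal is to compute $\sim_\emptyset$.

*Local structure.* Fix $B$. By the proof of Theorem 1(a), each $x\in F^B$ has an open neighborhood $W_x\subseteq F^{A(x)}$ with two properties:

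1. every point of $W_x$ is $\sim_B$-equivalent to a point with contact set $I(x)$;
2. any two points of $W_x$ with equal $f_{A(x)}$ are $\sim_B$-equivalent.

For the second property, move both points to $S_{I(x)}$, which preserves $f_{A(x)}$, and join them along the fiber by traceable fields. Independence of the differentials also shows that $f_{A(x)}$ maps neighborhoods of $x$ in $F$ onto neighborhoods of $f_{A(x)}(x)$.

*Propagation.* Call $D\subseteq A(p)$ *sufficient* at $p$ if any two points close enough to $p$ with equal $f_D$ are $\sim_B$-equivalent. Thus $A(p)$ is sufficient at $p$. Call two points *linked* if they can be named $x,y$ so that $y\in W_x$ and $f_{A(x)}(y)=f_{A(x)}(x)$.

Suppose that $p,p'$ are linked and $D$ is sufficient at $p$. We show that $D\cap A(p')$ is sufficient at $p'$. With $x$ as in the definition, $A(x)=A(p)\cap A(p')$. Take $q_1,q_2$ near $p'$ with equal $f_{D\cap A(p')}$. Choose $q_1^*,q_2^*$ near $p$ such that
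$$f_{A(x)}(q_j^*)=f_{A(x)}(q_j),\qquad f_a(q_j^*)=f_a(p)\ \text{ for }a\in A(p)\setminus A(x).$$
All four points lie in $W_x$, and $f_D(q_1^*)=f_D(q_2^*)$. Hence $q_1\sim_Bq_1^*\sim_Bq_2^*\sim_Bq_2$.

Each point of an admissible path in $F^B$ is linked to the points at nearby times. Any two points of a $\sim_B$-class $C$ are therefore joined by a finite chain of linked points of $C$. Define the *type* of $C$ as $\bigcap_{y\in C}A(y)$, which contains $B$.

If the type equals $B$, take a chain through finitely many points that realize this intersection, ending at any given point of $C$. Propagation shows that $B$ is sufficient at that point. So $C$ is open in its fiber of $f_B$. Let $E_B$ be the union of the classes of type $B$. These classes are connected, so they are exactly the components of the fibers of $f_B$ on $E_B$.

*Recursion.* Every other $\sim_B$-class has a type $B'\supsetneq B$ and is a $\sim_{B'}$-class in $E_{B'}$. Conversely, a $\sim_{B'}$-class $C\subseteq E_{B'}$ is a whole $\sim_B$-class if and only if
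$$\overline C\cap(F^B\setminus F^{B'})=\emptyset.\tag{5}$$
Indeed, if $x$ lies in this intersection, property 1 takes a point of $C\cap W_x$ out of $F^{B'}$. In the other direction, an admissible path in $F^B$ that leaves $C$ has a first point outside $F^{B'}$, and that point lies in $\overline C$.

Thus $E_B$ is obtained from $F^B$ by removing, for all $B'\supsetneq B$, the classes in $E_{B'}$ that satisfy (5). This is a first-order description in terms of the data for larger sets. Descending induction on $|B|$ computes every $E_B$ and every relation $\sim_B$. ∎

### Example: a disk robot and movable disks

Take the model of [8] with disks, where the robot may carry all the objects it touches. Allow only contacts between the robot and the objects. Every configuration is then non-grazing.

The space $\mathcal L_\emptyset(x)$ has dimension two. Passing from $J\setminus i$ to $J$, the contact products lose one dimension. The joint translations add two, since they move object $i$. So $\mathcal L_J(x)$ has dimension $2+|J|$ on $S_J$, which is the dimension of the leaf. Theorem 3(b) applies for any number of disks.

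## VI. Generality of the approach

Without contacts, every configuration is unwedged and local controllability of polynomial systems is decidable. One grazing contact destroys this. Part (a) below forces integers through rotations, an idea that goes back to [15]. Part (b) is in the spirit of the simulations by piecewise constant vector fields in [16].

**Theorem 4.** *Consider polynomial systems with $\Omega=\mathbb R^d$, whose gaps are coordinate functions and for which every set of gaps is a mode.*

*(a) With a single gap, local controllability at the origin is undecidable, and so is controllability in the stratum.*

*(b) With constant input fields, controllability in the stratum at the origin is undecidable in some fixed dimension.*

### A. One contact

It is undecidable whether a nonconstant polynomial $P\in\mathbb Z[n_1,\dots,n_m]$ has an integer root [17]. Let $\tilde P(\theta_0,\dots,\theta_m)$ be its homogenization. Use coordinates $a,b,z,h\in\mathbb R$, $\theta\in\mathbb R^{m+1}$ and $\zeta\in\mathbb C^{m+1}$, with the gap $h$. Put
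$$G=|\zeta|^2+\tilde P(\theta)^2+\big((\theta_0-6a)^2+b^2-a^2\big)^2,\qquad Q=a^2|\theta|^2G.$$
Let $T_j$ be the field $\dot\theta_j=a$, $\dot\zeta_j=\mathrm i(a+\zeta_j)$. The inputs are as follows.

- The free mode has the fields $T+(TQ)\partial_h$ for $T\in\{T_0,\dots,T_m,\partial_b\}$, which preserve $h-Q$. It also has $(h-Q)\partial_z$, and $z\partial$ for every coordinate direction $\partial$.
- The contact mode has $G\partial_a$ and $(|\theta|^2+|\zeta|^2)\partial_z$.

*Suppose that $P$ has no integer root.* Let $\Sigma$ be the set where $z=0$, $h=Q$, and either $\theta=\zeta=0$ or
$$a\ne0,\qquad a+\zeta_j=a\,e^{\mathrm i\theta_j/a}\ \text{ for all }j.$$
At a point of $\Sigma$ with $G=0$ and $\theta\ne0$, we would have $\theta_j=2\pi an_j$ with integers $n_j$ and $|2\pi n_0-6|\le1$. Then $n_0=1$ and $P(n_1,\dots,n_m)=0$, which is excluded. So every point of $\Sigma$ with $h=0$ has $\theta=\zeta=0$, and the contact mode preserves $\Sigma$.

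In the free mode, the derivatives of $z$ and $h-Q$ are $O(|z|+|h-Q|)$, so both remain zero. Only the fields built from $T_j$ and $\partial_b$ then act, and they preserve $\Sigma$. Hence $z=0$ on every admissible path from the origin, and both kinds of controllability fail.

*Suppose that $P$ has an integer root.* Let $V$ be a ball about the origin. The fields $z\partial$ join any two points of $F\cap V$ with $z>0$, and any two with $z<0$. It suffices to show that every point of $F$ near the origin with $z=0$ is joined in $V$ to points with both signs of $z$.

If $h\ne Q$, use $(h-Q)\partial_z$. If $h=Q$ and $a\ne0$, use the fields built from $T_j$ to bring $\theta$ to zero. This preserves each $|a+\zeta_j|$, so the path stays near the origin. We may therefore assume $h=Q=0$. If $(\theta,\zeta)\ne0$, the second contact input changes $z$ in both directions.

Otherwise $\theta=\zeta=0$. Make $b$ slightly nonzero, so that $G>0$ for all $a$, and use $G\partial_a$ to make $a$ positive and as small as needed. In the free mode, move to
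$$\theta=2\pi a(1,n_1,\dots,n_m),\qquad b=a\sqrt{1-(2\pi-6)^2},$$
where $(n_1,\dots,n_m)$ is the root. There $h=G=0$ and $\theta\ne0$, so the second contact input applies. The system is locally controllable. ∎

### B. Constant fields

Fix a deterministic counter machine whose halting on input $N$ is undecidable [18], and which empties its counters before it halts. Add an initial state $\alpha$, with one transition that adds $N$ to the input counter. Let $\omega$ be the halting state.

Each transition goes from a state $p$ to a state $p'$. It either adds a fixed vector $v$ to the counters, provided they stay nonnegative, or requires one counter to be zero and has $v=0$. By inserting intermediate states, we may assume that $p\ne p'$ and that different transitions have different pairs $\{p,p'\}$. By determinism, the machine halts if and only if $(\alpha,0)$ and $(\omega,0)$ lie in the same component of its undirected configuration graph.

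Take a coordinate $z$, and one gap coordinate for each state and each counter. The stratum of the origin is the $z$-axis. We describe a mode by the gaps that may be open in it.

- For each transition, the gaps $p$, $p'$ and all counters except a tested one may be open. The input is $e_{p'}-e_p+v$.
- If only $\alpha$ may be open, the input is $e_\alpha$.
- If only $\omega$ may be open, the input is $e_\omega-e_z$.

The other modes have no input. Only one coefficient depends on $N$.

Represent the machine configuration $(p,\mathbf n)$ by the points $ze_z+\lambda(e_p+\mathbf n)$ with $\lambda>0$. From such a point, the mode of a transition moves along a segment. While both of its state gaps are open, no other mode can move. The segment either is a dead end or leads to the representative of an adjacent machine configuration, with the same $z$ and $\lambda$. Every adjacency is realized in this way.

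On the $z$-axis, only the last two modes can move. Off the axis, they are available only at representatives of $(\alpha,0)$ and $(\omega,0)$, where they preserve $z$ and $z+\lambda$ respectively.

If the machine halts, we obtain admissible paths
$$0\to\lambda e_\alpha\to\cdots\to\lambda e_\omega\to\lambda e_z$$
of size $O(\lambda)$. Reversal and translation in $z$ give paths to $-\lambda e_z$. The system is controllable in the stratum.

If it does not halt, every reachable representative either lies in the component of $(\alpha,0)$ and has $z=0$, or lies in the component of $(\omega,0)$ and has $z=-\lambda$. The origin is then the only reachable point of the axis. ∎

## VII. Conclusion

At unwedged configurations of analytic driftless systems, Lie brackets and contact products determine local controllability and the reduction property. Under constant rank assumptions, their depth gives the order of the number of mode changes. For polynomial data they can be computed, and they yield a decision procedure for planning when the system is controllable on the leaves.

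With grazing contacts there is no general algorithmic test. One case remains open. At configurations that are wedged but non-grazing, the rank condition is sufficient, Example 3 shows that it is not necessary, and we do not know whether controllability is decidable.
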